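# Target Tracking for Contextual Bandits: Lower Bounds and the Price of Restricted Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electricity provider who splits its customers between $K$ tariffs can track attainable consumption targets with a regret of order $d^2\ln^2T$ in a $d$-dimensional linear model, whatever the set of legible allocations (Brégère et al., 2019). We show how far this bound can be improved. The optimal regret is $d\ln T$ times a factor governed by the shape of that set. For $d\ge5K$, this factor is $\sqrt K$, up to $\sqrt{\ln K}$, when all allocations are legible, and it is at least of order $\sqrt K$ for every full-dimensional convex set. It is exactly of order $K$ when no tariff may receive more than about three times its even share. Thus one logarithm can be removed, while the factor $d^2$ cannot in general. The lower bounds for these two sets persist when the contexts are fixed in advance and only the target reacts to the past.

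## 1. Introduction

Demand side management uses prices to bring electricity consumption close to what can be produced. Brégère, Gaillard, Goude and Stoltz (2019) cast it as a contextual bandit problem. At each round the provider receives a target, sends each tariff to some share of its customers, and pays the squared distance between consumption and target. Operational constraints confine the shares to a set $\mathcal P$ of *legible* allocations. With a global noise and attainable targets, their Theorem 2 bounds the regret by $O(d^2\ln^2T)$. They point out that their analysis uses neither the set $\mathcal P$ nor the linearity of consumption in the shares, and they give no lower bound.

We show that these two features determine the optimal rate. In particular, a cap on the share of each tariff can multiply the optimal regret by almost $\sqrt K$, even though all targets remain attainable.

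Section 2 recalls the model, and earlier work is discussed in Section 2.4. Our main result, a family of lower bounds, is stated in Section 3. Section 4 gives an upper bound that matches them in $d$ and $T$, and exactly or nearly in $K$. Section 5 deals with contexts fixed in advance. The proofs are in the supplementary material.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_V^2=x^\top Vx$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

## 2. Setting and Model

We work in Model 2 (global noise) of Brégère et al. (2019), with a transfer function that is linear in the allocation.

### 2.1. Modeling of the Consumption and of the Allocations

A context associates a feature vector in $\mathbb R^d$ with each of the $K$ tariffs, where $d,K\ge2$. We identify it with the $d\times K$ matrix $X_t$ of these vectors. An allocation is a convex weight vector $p\in\mathbb R^K$, and it results in the mean consumption
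$$Y_{t,p}=\theta^\top X_tp+e_t .$$
The parameter $\theta$ is unknown. The noises $e_t$ are i.i.d., centered and $\rho$-sub-Gaussian.

The legible set $\mathcal P$ is convex and compact, with affine dimension $\dim\mathcal P\ge1$. We denote by $N\le\infty$ its number of extreme points and let
$$k=\min\{d,\;1+\dim\mathcal P\}.$$

**Example 1.** If all allocations are legible, $\mathcal P$ is the simplex and $N=K$.

**Example 2.** For an integer $1\le s\le K/2$, the set $\mathcal P_s=\{p:\ p_j\le1/s\text{ for all }j\}$ caps the share of each tariff. Here $N=\binom Ks$, and $\mathcal P_1$ is the simplex.

### 2.2. Tracking an Attainable Target

We keep the two assumptions under which the $d^2\ln^2T$ bound was proved.

*Assumption 1: boundedness.* We have $\|\theta\|_\infty\le C$, the entries of $X_t$ lie in $[-1,1]$, those of $\theta^\top X_t$ lie in $[0,C]$, and the target $c_t$ lies in $(0,C)$.

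*Assumption 2: attainability.* At each round, some $p\in\mathcal P$ satisfies $\theta^\top X_tp=c_t$.

The regret is then
$$\overline R_T=\sum_{t=1}^T(\theta^\top X_tp_t-c_t)^2 .$$

### 2.3. Summary: Online Protocol

For $t=1,\dots,T$:

1. The environment, knowing $\theta$ and the past, picks and reveals $X_t$ and $c_t$.
2. The provider picks $p_t\in\mathcal P$.
3. The provider observes $Y_{t,p_t}$.

Both sides may randomize and know $T$. The minimax regret is
$$R_T^\star(\mathcal P)=\inf_{\text{strategies}}\ \sup_{\text{environments}}\ \mathbb E\big[\overline R_T\big],$$
where an environment includes $\theta$ and the noise law, and must satisfy Assumptions 1 and 2 at all rounds.

### 2.4. Literature Discussion: Tracking and Adaptive Contexts

Logarithmic tracking costs are classical in adaptive design (Lai and Robbins, 1979). Merely forecasting the consumption costs $d\ln T$ (Vovk, 2001; Azoury and Warmuth, 2001). Tracking over a bounded set is harder, because the provider may have to search for the few allocations that reach the target. We know of no earlier lower bound that captures this cost.

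More is known about the ordinary regret of $K$-armed linear contextual bandits. It depends on $K$ only logarithmically when the contexts are fixed in advance (Chu et al., 2011; Li et al., 2019). For adaptive contexts, Foster and Rakhlin (2020) obtain $O(\sqrt{dKT\ln T})$.

The closest work is that of Jin (2026). For adaptive contexts and $K\le d$, he bounds the ordinary regret between $K^{1/4}\sqrt{dT}$ and $K^{1/4}\sqrt{dT}\ln^{3/4}T$. Our $\sqrt K$ is the counterpart of his exponent. Several ingredients of our lower bound appear in his paper: blocks in which a hidden action is correlated with the estimation error, the trace of a Gaussian posterior precision as a budget, and products of hidden choices.

His results do not give the tracking rate. Squared and divided by $T$, they read $d\sqrt K$ and $d\sqrt K\ln^{3/2}T$, which leaves the growth in $T$ undetermined. Moreover, his environment need not offer an exactly attainable target. That requirement conflicts with a Gaussian posterior: a target attainable for every $\theta$ is attainable at the posterior mean, and then no search is needed. Our proofs also sharpen his bounds for large $T$ (Corollary 1).

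Our upper bound combines the information-theoretic analysis of Russo and Van Roy (2016) with minimax duality, as in Bubeck et al. (2015). It splits the posterior through an auxiliary Gaussian channel, a device used for static measures by El Alaoui and Montanari (2022).

## 3. Main Result: Lower Bounds

### 3.1. A Search Problem as a Proxy for Tracking

Fix $\varepsilon=10^{-5}$. We say that $\mathcal P$ is *$(m,\beta)$-hard* if there are an affine map $a:\mathbb R^K\to\mathbb R^m$ and a random vector $Z\in\mathbb R^m$ with the following two properties.

* The set $\mathcal A=a(\mathcal P)$ lies in the unit ball and contains $0$. Almost surely, $Z\in\mathcal A$ and $\|Z\|^2\ge7/8$.
* Let $\ell\ge1$ and $\gamma>0$ satisfy $\ell\gamma^2=\varepsilon^3\beta^2$. Consider any method that sequentially picks $a_1,\dots,a_\ell\in\mathcal A$ and observes $\gamma a_t^\top Z$ plus independent standard Gaussian noises. Then the average $\bar a$ of the $a_t$ satisfies
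$$\mathbb E\big[(\bar a^\top Z)^2\big]\le3\varepsilon. \tag{1}$$

In words, some action has a value close to 1, but finding it costs of order $\beta^2$.

### 3.2. Statement of the Main Result

**Theorem 1.** *Even with Gaussian noise of known variance $\rho^2$,*
$$\liminf_{T\to\infty}\frac{R_T^\star(\mathcal P)}{\rho^2\,d\ln T}\ \gtrsim\ \begin{cases}\sqrt k&\text{(a) for every }\mathcal P,\\ \sqrt{Ks}&\text{(b) for }\mathcal P_s,\text{ if }d\ge5K,\\ \sqrt{d\min\{d,\ln K\}}&\text{(c) for the simplex, if }K\ge d^3.\end{cases}$$

With $K=\lfloor d/5\rfloor$ and $s=\lfloor K/3\rfloor$, part (b) gives a lower bound of order $d^2\ln T$. So the factor $d^2$ of Brégère et al. (2019) is necessary, already with fewer tariffs than parameters.

### 3.3. Analysis: Structure

The main step turns a single search problem into a tracking problem (Appendix A).

**Proposition 1.** *If $\mathcal P$ is $(m,\beta)$-hard with $1/\varepsilon\le\beta\le m\le d/9$, then $\liminf_T R_T^\star(\mathcal P)/\ln T\gtrsim\rho^2d\beta$.*

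**Comment:** The environment can spend about $d\ln T$ nats of information on $\theta$. Hiding one search problem uses about $\beta$ of them and causes a regret of order $\beta^2$. Attainability is enforced by skipping the blocks in which it fails. Skipping destroys the Gaussian posterior, and we deal with this by a union bound over all patterns of skipped blocks.

The next two lemmas provide hard search problems (Appendices B and C).

**Lemma 1.** *Let $m\ge\varepsilon^{-2}$. Every $\mathcal P$ with $\dim\mathcal P\ge m$ is $(m,\sqrt m)$-hard. If $s$ divides $m$ and $2m\le K$, then $\mathcal P_s$ is $(m,\sqrt{ms})$-hard.*

**Lemma 2.** *There are universal constants $c_0\in(0,1]$ and $m_0$ such that, for $m\ge m_0$ and $K\ge m^3$, the simplex is $(m,\sqrt{mh})$-hard with $h=c_0\min\{m,\ln K\}$.*

Small dimensions are covered by the classical cost of estimation (Appendix D).

**Lemma 3.** *For every $\mathcal P$, we have $\liminf_T R_T^\star(\mathcal P)/\ln T\ge\rho^2(d-1)$, even with contexts and targets fixed in advance.*

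We can now prove Theorem 1. Take

* $m=\min\{\dim\mathcal P,\lfloor d/9\rfloor\}$ for (a),
* $m=s\lfloor K/(2s)\rfloor\in[K/4,K/2]$ for (b),
* $m=\lfloor d/9\rfloor$ for (c).

If $m$ exceeds a large enough universal constant, Proposition 1 with Lemma 1 or 2 gives the claim. Otherwise the claimed factor is bounded by a universal constant, and Lemma 3 gives it. ∎

## 4. Nearly Matching Upper Bounds

**Theorem 2.** *For every $\mathcal P$ and every $T\ge1$,*
$$R_T^\star(\mathcal P)\ \lesssim\ (C^2+\rho^2)\,\sqrt{k\min\{k,\ln N\}}\;\,d\ln(1+T).$$

The proof (Appendix E) introduces a fictitious noisy copy of each observation, which nobody sees. The copies never influence the design, so least squares on them has an exactly Gaussian error. They are also very noisy, so there is little to learn about them. Balancing these two facts gives the square root.

For a fixed ratio $C/\rho$ and large $T$, Theorems 1 and 2 bound $R_T^\star(\mathcal P)/(d\ln T)$ as follows. In this normalization, the earlier upper bound is $d\ln T$ in every row.

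| Legible set | Lower bound | Upper bound |
|---|---|---|
| Any $\mathcal P$ | $\sqrt k$ | $k$ |
| Simplex, $K\le d$ | $\sqrt K$ | $\sqrt{K\ln K}$ |
| $\mathcal P_s$, $5K\le d$ | $\sqrt{Ks}$ | $\sqrt{Ks\ln(eK/s)}$ |
| $\mathcal P_{\lfloor K/3\rfloor}$, $15\le 5K\le d$ | $K$ | $K$ |
| Simplex, $K\ge d^3$ | $\sqrt{d\min\{d,\ln K\}}$ | $\sqrt{d\min\{d,\ln K\}}$ |

Up to $\sqrt{\ln K}$, the simplex is therefore the easiest of all full-dimensional legible sets.

**Comment:** We do not know whether the logarithms in the second and third rows are needed. The strategy of Theorem 2 comes from a minimax theorem and is not claimed to be efficient, and its guarantee is in expectation. The lower bounds are for worst-case features, so structured models such as additive ones may be easier.

The same proofs settle the dependence on $T$ in the setting of Jin (2026); see Appendix F.

**Corollary 1.** *Consider $K$-armed linear bandits with adaptive contexts, features and parameter in the Euclidean unit ball, and standard Gaussian noise. If $K\le d$ and $K$ exceeds a universal constant, then for large $T$ the minimax ordinary regret is $\gtrsim K^{1/4}\sqrt{dT\ln T}$ and $\lesssim(K\ln K)^{1/4}\sqrt{dT\ln T}$.*

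## 5. Contexts Fixed in Advance

The contexts used in Theorem 1 react to past consumptions, which the weather does not do. For ordinary linear bandits, fixing the contexts in advance removes the polynomial dependence on $K$. For tracking it does not, as long as the target may react.

**Theorem 3.** *If $K\ge3s$, Theorem 1(b) remains true when the environment must fix $X_1,\dots,X_T$, together with $\theta$, before the first round. The contexts are still revealed one at a time.*

In the proof (Appendix G), the contexts run through a fixed list and the target takes only two values. The choice between these two values decides which contexts matter.

---

# Supplementary Material

The proofs follow the order of the statements. We use the following fact twice.

Let $G\sim\mathcal N(0,vI)$ be observed through adaptively chosen measurements $u_t^\top G+\mathcal N(0,1)$, and let $D=\sum_tu_tu_t^\top$. Then every data-dependent vector $\bar a$ in the unit ball satisfies
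$$\mathbb E\big[(\bar a^\top G)^2\big]\le v+v^2\,\mathbb E[\operatorname{Tr}D]. \tag{2}$$
Indeed, the posterior covariance is $\Sigma=(I/v+D)^{-1}\preceq vI$. The posterior mean has expected squared norm $\mathbb E\operatorname{Tr}(vI-\Sigma)\le v^2\,\mathbb E\operatorname{Tr}D$.

## A. Proof of Proposition 1

We build a random environment that does not depend on the strategy. By conditioning on the provider's random seed, we may assume that the strategy is deterministic.

Let $\theta=(\vartheta,C)$ with $\vartheta\sim\mathcal N(0,T^{-1/4}I_{d-1})$. Set
$$n=\Big\lfloor\frac{d-1}2\Big\rfloor\ge4m,\qquad \alpha=\frac{2\beta}n\le\frac12,\qquad B=\Big\lfloor\frac{n\ln T}{32\beta}\Big\rfloor,\qquad \ell=\Big\lfloor\frac TB\Big\rfloor,\qquad\gamma^2=\frac{\varepsilon^3\beta^2}\ell .$$
For $b\le B$, let $v_b=3T^{1/4}(1+8\beta/n)^{b-1}$, so that $v_b\le3\sqrt T$.

Time is cut into $B$ blocks of $\ell$ rounds, each of which is either *played* or *skipped*. In a skipped block, and in leftover rounds, the context is *trivial*: all tariffs have features $(0,\dots,0,1/2)$ and the target is $C/2$. In Steps 1 and 2, the pattern of played blocks is fixed and deterministic.

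*Step 1: Construction of a block.* Let $\mathcal R_b$ be the record kept before block $b$. We maintain the following property: given $\mathcal R_b$,
$$\vartheta\sim\mathcal N(\mu_b,V_b^{-1}),\qquad \operatorname{Tr}V_b\le nv_b,\qquad V_b\succeq\frac{v_b}{3d}I. \tag{3}$$
It holds for $b=1$.

Since $d-1\ge2n$, the $n$ smallest eigenvalues of $V_b$ are at most $v_b$. Whitening the corresponding directions gives a matrix $H$ with $\|H\|^2\le v_b$ such that $\zeta=H(\vartheta-\mu_b)\sim\mathcal N(0,I_n)$ given $\mathcal R_b$. The environment proceeds as follows, with fresh independent noises.

1. It records $\hat\zeta=\alpha\zeta+\mathcal N(0,\alpha(1-\alpha)I_n)$. Then $\hat\zeta\sim\mathcal N(0,\alpha I_n)$ and $\zeta-\hat\zeta\sim\mathcal N(0,(1-\alpha)I_n)$ are independent.

2. It draws a fresh copy $Z_b$ of $Z$. With $r=\min\{\sqrt\beta,\|\hat\zeta\|\}$, it forms
$$y=\Big(rZ_b,\ \sqrt{\|\hat\zeta\|^2-r^2\|Z_b\|^2},\ 0,\dots,0\Big)\in\mathbb R^n,$$
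and draws $Q$ uniformly among the orthogonal matrices with $Q\hat\zeta=y$. It records $Z_b$ and $Q$. With $U$ the first $m$ rows of $Q$, it sets
$$M_b=UH/\sqrt\beta,\qquad W_b=M_b(\vartheta-\mu_b).$$

3. If the block is played, it uses for $\ell$ rounds the context and target given by
$$\theta^\top X_tp=\frac C2+\rho\gamma\,a(p)^\top W_b,\qquad c_t=\frac C2+\frac{\rho\gamma}2. \tag{4}$$
The terms free of $\vartheta$ are carried by the last feature. It records the allocations and observations, and lets $\bar a_b$ be the average of the $a(p_t)$. If the block is skipped, $\bar a_b=0$.

4. It records $S_b=Z_b^\top W_b+\nu_b$ and $S'_b=\bar a_b^\top W_b+\nu'_b$, where $\nu_b,\nu_b'\sim\mathcal N(0,1/\beta)$. It also records $\vartheta+\mathcal N(0,(d/v_b)I)$.

Given the earlier records, $Z_b$, $Q$ and the allocations are independent of $\vartheta$. Every other record is an affine Gaussian measurement of $\vartheta$ whose coefficients are determined by the earlier records. So the posterior remains Gaussian.

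The trace of the precision increases by at most $2\alpha nv_b=4\beta v_b$ in item 1, by at most $\ell\gamma^2v_b/\beta\le\beta v_b$ in item 3, and by at most $3v_b$ in item 4. The total is at most $8\beta v_b=n(v_{b+1}-v_b)$. The last measurement gives $V_{b+1}\succeq(v_b/d)I$, and $v_{b+1}\le3v_b$. Hence (3) holds for $b+1$.

*Step 2: Each block is a search problem.* Call block $b$ *flagged* if $S_b<3/4$ or $S'_b>1/8$. This event is determined by $\mathcal R_{b+1}$. We show that its probability given $\mathcal R_b$ is at most $1/64$.

Given $(Z_b,\|\hat\zeta\|)$, the vector $y$ is fixed and $\hat\zeta$ is uniform on the sphere of radius $\|y\|$. So $Q$ is Haar distributed and independent of $(Z_b,\|\hat\zeta\|)$. By Chebyshev's inequality,
$$\mathbb P(\|\hat\zeta\|^2<\beta)=\mathbb P(\chi^2_n<n/2)\le8/n\le2\varepsilon .$$

Now condition on $\mathcal R_b$, on $Q$ and on $\|\hat\zeta\|^2\ge\beta$. Then $Z_b$ keeps its law, and
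$$W_b=Z_b+G,\qquad G=\frac{U(\zeta-\hat\zeta)}{\sqrt\beta}\sim\mathcal N\Big(0,\frac{1-\alpha}\beta I_m\Big),$$
with $G$ independent of $Z_b$. The context is a function of $\mathcal R_b$ and $Q$, so the provider learns about $(Z_b,G)$ only from the observations. This remains true if it is told $\mathcal R_b$ and $Q$.

Conditioning on $G$ and applying (1) gives $\mathbb E(\bar a_b^\top Z_b)^2\le3\varepsilon$. Conditioning on $Z_b$ and applying (2) gives $\mathbb E(\bar a_b^\top G)^2\le1/\beta+\varepsilon^3\le2\varepsilon$. Therefore
$$\mathbb E(S_b')^2\le3(3\varepsilon+2\varepsilon+\varepsilon)=18\varepsilon,\qquad \mathbb E\big(S_b-\|Z_b\|^2\big)^2\le2/\beta\le2\varepsilon .$$
As $\|Z_b\|^2\ge7/8$, Markov's inequality bounds the probability of a flag by $2\varepsilon+64\cdot20\varepsilon<1/64$.

*Step 3: Enforcing the assumptions.* The true environment plays block $b$ if and only if (4) satisfies Assumption 1 and $Z_b^\top W_b\ge5/8$. The convex set $\mathcal A$ contains $0$ and $Z_b$, so the target of a played block is attainable. For each $\vartheta$ with $\|\vartheta\|_\infty\le C$, this is thus an admissible environment.

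Run the construction for all $2^B$ fixed patterns on one probability space, with the same $\vartheta$, seeds and noises. The true run coincides with one of these runs. So the probability of an event in the true run is at most the sum of its probabilities over the fixed patterns. We use this twice.

First, for a fixed pattern, Step 2 shows that any given $\lceil B/2\rceil$ blocks are all flagged with probability at most $8^{-B}$. So the true run has at least $B/2$ flagged blocks with probability at most $2^B\cdot2^B\cdot8^{-B}=o(1)$.

Second, consider the event
$$\mathcal E=\Big\{\|\vartheta\|_\infty\le C\ \text{ and }\ \sqrt{v_b}\,\|\vartheta-\mu_b\|\le\ln T\text{ for all }b\Big\}.$$
Its first condition fails with probability $o(1)$. For a fixed pattern, (3) shows that the second fails with probability $\exp(-\Omega(\ln^2T))$. Since $2^B=T^{O(1)}$, the true run satisfies $\mathcal E$ with probability $1-o(1)$.

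On $\mathcal E$, the $\mu_b$ are bounded and $\gamma\|M_b\|=O(T^{-1/4}\sqrt{\ln T})$. So for large $T$, (4) satisfies Assumption 1 in every block.

*Step 4: Conclusion.* Each block has $\max\{|\nu_b|,|\nu'_b|\}>1/8$ independently, with probability at most $128\varepsilon$. With probability $1-o(1)$, this happens in at most $B/4$ blocks.

Hence, with probability $1-o(1)$, the event $\mathcal E$ holds and at least $B/4$ blocks are unflagged and have $|\nu_b|,|\nu_b'|\le1/8$. Each such block satisfies
$$Z_b^\top W_b\ge5/8,\qquad\text{it is played},\qquad \bar a_b^\top W_b\le1/4. \tag{5}$$
By Jensen's inequality, its regret is at least $\ell\rho^2\gamma^2/16$. So, with probability $1-o(1)$,
$$\overline R_T\ge\frac{B\rho^2\varepsilon^3\beta^2}{64}=(1-o(1))\frac{\varepsilon^3}{2048}\,\rho^2n\beta\ln T .$$
Averaging over the $\vartheta$ with $\|\vartheta\|_\infty\le C$ concludes the proof. ∎

## B. Proof of Lemma 1

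*Step 1: A product structure.* In both cases we construct $Z=Z_1+\dots+Z_s$ with $\|Z\|=1$, where $s=1$ in the first case. The $Z_i$ are independent and centered, with covariances $\Sigma_i$, and
$$\sum_i\Sigma_i=I_m/m,\qquad |a^\top Z_i|\le1/s\quad\text{for all }a\in\mathcal A. \tag{6}$$
Once $Z\in\mathcal A$ is checked, convexity gives $0=\mathbb EZ\in\mathcal A$.

For a general $\mathcal P$, choose $a$ so that $\mathcal A$ is a convex body in $\mathbb R^m$ whose enclosing ellipsoid of minimal volume is the unit ball. John's theorem (John, 1948; see also Ball, 1992) provides unit vectors $u_j\in\mathcal A$ and weights $\lambda_j>0$ with $\sum\lambda_ju_j=0$ and $\sum\lambda_ju_ju_j^\top=I_m$. Let $Z=u_j$ with probability $\lambda_j/m$.

For $\mathcal P_s$, let $a(p)_j=\sqrt s\,(p_{2j-1}-p_{2j})$ for $j\le m$. Then $\|a(p)\|_\infty\le1/\sqrt s$ and $\|a(p)\|_1\le\sqrt s$, so $\|a(p)\|\le1$. Split the coordinates into $s$ groups of equal size. Let $\sqrt s\,Z_i$ be a uniformly chosen signed basis vector of group $i$. Then (6) holds, and $Z=a(p)$ for an allocation $p$ that is uniform on $s$ tariffs.

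*Step 2: Change of measure.* Here $\ell\gamma^2=\varepsilon^3ms$. Define
$$E_i=\Big\{\gamma^2\sum_ta_t^\top\Sigma_ia_t\le\varepsilon^2\Big\}.$$
By (6), the left-hand sides sum over $i$ to at most $\varepsilon^3s$. So $\sum_i\mathbb P(E_i^c)\le\varepsilon s$.

Let $\mathbb P_i$ be the joint law of $Z_1,\dots,Z_s$ and of the transcript when the observations are generated with $Z-Z_i$ in place of $Z$. Stop both experiments just before observing the first action that violates $E_i$. Under $\mathbb P_i$, the vector $Z_i$ is independent of everything else. So the Kullback–Leibler divergence of the stopped $\mathbb P_i$ from the stopped $\mathbb P$ equals
$$\frac{\gamma^2}2\,\mathbb E_i\Big[\sum_{t\text{ before the stop}}a_t^\top\Sigma_ia_t\Big]\le\frac{\varepsilon^2}2.$$

Let $f_i=s(\bar a^\top Z_i)(\bar a^\top Z)\in[-1,1]$. Pinsker's inequality gives
$$\mathbb Ef_i\le\mathbb P(E_i^c)+\varepsilon+\mathbb E_i[f_i\mathbf 1_{E_i}].$$
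By independence, centering and convexity,
$$\mathbb E_i[f_i\mathbf 1_{E_i}]=s\,\mathbb E_i\big[\bar a^\top\Sigma_i\bar a\,\mathbf 1_{E_i}\big]\le\frac{s\varepsilon^2}{\ell\gamma^2}=\frac1{\varepsilon m}\le\varepsilon .$$
The average of the $f_i$ is $(\bar a^\top Z)^2$, which proves (1). ∎

## C. Proof of Lemma 2

**Comment:** We pick $K-1$ points that no search method can distinguish from a Gaussian prior within its budget.

*Step 1: Choice of the points.* Let $\pi=\mathcal N(0,vI_m)$ with $v=15/(16m)$. The shell $\{7/8\le\|z\|^2\le1\}$ has $\pi$-probability $1-O(e^{-cm})$ for a universal $c>0$.

Consider the sets $\{q_1>0,\ q_2\ge0\}$, where $q_1$ and $q_2$ are polynomials of degree at most 2. This class has VC dimension $O(m^2)$. For a class of VC dimension $V$, the expected uniform deviation of the empirical measure of $M$ i.i.d. points is $\lesssim\sqrt{V/M}$ (Vershynin, 2018, Theorem 8.3.23).

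Sampling from $\pi$ conditioned on the shell, we thus obtain $K-1$ points of the shell whose empirical measure $\pi'$ differs from $\pi$ by $O(m/\sqrt K+e^{-cm})$ on all these sets. As $m/\sqrt K\le K^{-1/6}$, this is at most $e^{-2h}$ for suitable $c_0$ and $m_0$. Let $a$ send the vertices of the simplex to these points and to $0$, and let $Z\sim\pi'$.

*Step 2: The Gaussian prior.* Fix a method, and let $\overline{\mathbb P}$ be the law of the experiment when $Z\sim\pi$. Let $\lambda$ be the posterior density with respect to $\pi$, so that $\ln\lambda$ is a polynomial of degree at most 2. Let $F=\{z:(\bar a^\top z)^2\le\varepsilon\}$.

The design $D=\gamma^2\sum_ta_ta_t^\top$ has trace at most $\varepsilon^3mh$. By (2), we have $\overline{\mathbb P}(Z\notin F)\le(1/m+\varepsilon^3)/\varepsilon$. Moreover,
$$\overline{\mathbb E}\ln\lambda(Z)=\tfrac12\,\overline{\mathbb E}\ln\det(I+vD)\le\varepsilon^3h .$$
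The negative part of $\ln\lambda(Z)$ has mean at most 1, because $x\ln(1/x)\le1$. Hence $\overline{\mathbb P}(\lambda(Z)>e^h)\le\varepsilon^3+1/h$.

*Step 3: Transfer to $\pi'$.* By Bayes' formula, $\lambda(z)$ is the density of the transcript under the parameter $z$ with respect to its law under $\overline{\mathbb P}$. Therefore, when $Z\sim\pi'$,
$$\begin{aligned}\mathbb P(Z\in F)&\ge\overline{\mathbb E}\int_0^{e^h}\pi'\big(F\cap\{\lambda>x\}\big)\,dx\\&\ge\overline{\mathbb E}\int_F\min\{\lambda,e^h\}\,d\pi-e^{-h}\\&\ge\overline{\mathbb P}(Z\in F)-\overline{\mathbb P}\big(\lambda(Z)>e^h\big)-e^{-h}.\end{aligned}$$
Since $h\to\infty$ with $m$, this is at least $1-2\varepsilon$ if $m_0$ is large enough. As $|\bar a^\top Z|\le1$, inequality (1) follows. ∎

## D. Proof of Lemma 3

Let $u$ be an affine function mapping $\mathcal P$ onto $[-1,1]$. Let $\theta_d=C$. Draw the other coordinates independently from a smooth density that is supported in $(-C,C)$ and has finite Fisher information $I_0$.

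The rounds cycle through $i=1,\dots,d-1$. The expected consumption is $C/2+\kappa\,(Cu(p)-\theta_i)$ and the target is $C/2$. Both assumptions hold for a small constant $\kappa>0$.

The regret of a round is $\kappa^2$ times the squared error of the estimator $Cu(p_t)$ of $\theta_i$. By the van Trees inequality (Gill and Levit, 1995), its expectation after $j$ earlier visits to $i$ is at least $\kappa^2/(I_0+j\kappa^2/\rho^2)$. Summing over $i$ and $j$ gives the claim. ∎

## E. Proof of Theorem 2

Set
$$\sigma^2=C^2+\rho^2,\qquad w=\min\{k,4\ln(2N)\},\qquad\tau=\sigma^2\sqrt{k/w},\qquad\Lambda=d\ln(1+T).$$
Fix a small $\delta>0$. Terms $O(\delta)$ may depend on $T,d,K,C,\rho$, but not on the environment.

*Step 1: Reduction to a Bayesian problem.* We restrict the provider in three ways.

* It plays in a finite $\delta$-net of $\mathcal P$.
* It rounds $X_t$ and $c_t$ to $\tilde X_t\in[-1,1]^{d\times K}$ and $\tilde c_t$ on finite grids, so finely that expected consumptions and targets change by at most $\delta$.
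* It rounds $Y_{t,p_t}$, randomly and without bias, to an adjacent multiple $\tilde Y_t$ of $C$.

There are now countably many histories. Describe a strategy by its realization plan, which gives for each history and next action the product of the probabilities of all the provider's actions. These plans form a convex set, compact for the product topology.

Against a fixed environment, the expected regret is linear in the plan, with nonnegative coefficients. The coefficients are summable, since uniform play has finite regret and a plan bounded away from zero. So the expected regret is continuous in the plan.

By the minimax theorem (Fan, 1953), it suffices to bound the regret against a known, finitely supported prior on environments. Fix such a prior. Let $\mathcal H_t$ be the rounded data available when $p_t$ is picked, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$. Define
$$\phi_t(p)=\tilde X_tp,\qquad\phi_t=\phi_t(p_t),\qquad V_t=I+\sum_{u\le t}\phi_u\phi_u^\top,\qquad\bar\theta_t=\mathbb E_t\theta .$$

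Introduce the fictitious observations
$$Y'_0=\theta+\mathcal N(0,\tau I),\qquad Y'_t=\phi_t^\top\theta+\mathcal N(0,\tau),$$
whose noises are independent of the whole game. Let $\bar\theta'_t=\mathbb E[\theta\mid\mathcal H_t,Y'_{<t}]$ and
$$J_t(p)=8\tau w\,\|\phi_t(p)\|^2_{V_{t-1}^{-1}}+2k\,\mathbb E_t\Big[\big(\phi_t(p)^\top(\bar\theta'_t-\bar\theta_t)\big)^2\Big].$$

*Step 2: Two sums that are small for every strategy.* We show that
$$\sum_t\mathbb E\big(\phi_t^\top(\theta-\bar\theta_t)\big)^2\lesssim\sigma^2\Lambda+O(\delta), \tag{7}$$
$$\sum_t\mathbb E\min\{\sigma^2,J_t(p_t)\}\lesssim\sigma^2\sqrt{kw}\,\Lambda+O(\delta). \tag{8}$$

We have $\ln\det V_T\le\Lambda$. The usual elliptical potential argument then gives
$$\sum_t\|\phi_t\|^2_{V_t^{-1}}\le\Lambda,\qquad\sum_t\min\big\{1,\|\phi_t\|^2_{V_{t-1}^{-1}}\big\}\le2\Lambda. \tag{9}$$

By Vovk (2001) and Azoury and Warmuth (2001), the forecasts $\hat y_t=\phi_t^\top V_t^{-1}\sum_{u<t}\tilde Y_u\phi_u$ satisfy
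$$\sum_t\Big[(\hat y_t-\tilde Y_t)^2-(\phi_t^\top\theta-\tilde Y_t)^2\Big]\le\|\theta\|^2+\sum_t\tilde Y_t^2\,\|\phi_t\|^2_{V_t^{-1}}.$$
The right side has expectation $\lesssim\sigma^2\Lambda$, because $\mathbb E_t\tilde Y_t^2\le2\sigma^2$. The $t$-th term on the left has expectation at least $\frac12\mathbb E(\hat y_t-\phi_t^\top\theta)^2-2\delta^2$. The posterior mean is the best $\mathcal H_t$-measurable forecast, so (7) follows.

For (8), consider the mutual information $\Psi_t=I(\theta;Y'_{<t}\mid\mathcal H_t)$. Given $(\theta,\mathcal H_t)$, the variables $Y'_{<t}$ are independent of $\mathcal H_{t+1}$. The chain rule thus gives
$$\begin{aligned}\Psi_t&=I(\mathcal H_{t+1};Y'_{<t}\mid\mathcal H_t)+I(\theta;Y'_{<t}\mid\mathcal H_{t+1}),\\ \Psi_{t+1}&=I(\theta;Y'_{<t}\mid\mathcal H_{t+1})+I(\theta;Y'_t\mid\mathcal H_{t+1},Y'_{<t}).\end{aligned}$$
Comparing with the reference law $\mathcal N(\phi_t^\top\bar\theta_t,\tau)$ bounds the last term by $\mathbb E(\phi_t^\top(\theta-\bar\theta_t))^2/(2\tau)$. Likewise, $\Psi_1\le dC^2/(2\tau)$. Telescoping and using (7), we get
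$$\sum_tI(\tilde Y_t;Y'_{<t}\mid\mathcal H_t)\lesssim\sigma^2\Lambda/\tau+O(\delta).$$

Given $\mathcal H_t$, the variable $\tilde Y_t$ is the sum of a $[0,C]$-valued variable, the noise and the rounding error. By Hoeffding's lemma it is $\sigma$-sub-Gaussian around its mean. The Donsker–Varadhan inequality then yields
$$\mathbb E\big(\mathbb E[\tilde Y_t\mid\mathcal H_t,Y'_{<t}]-\mathbb E_t\tilde Y_t\big)^2\le2\sigma^2\,I(\tilde Y_t;Y'_{<t}\mid\mathcal H_t).$$
The difference on the left is within $2\delta$ of $\phi_t^\top(\bar\theta'_t-\bar\theta_t)$. So the second term of $J_t$ contributes $\lesssim k\sigma^4\Lambda/\tau+O(\delta)$ to (8). By (9) and $\tau w\ge\sigma^2$, the first term contributes $\lesssim\tau w\Lambda$. Our choice of $\tau$ gives (8).

*Step 3: The key inequality.* In this step, suprema are over the extreme points of $\mathcal P$. We claim that for every $\mathcal H_t$-measurable positive function $f$ bounded away from zero,
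$$\mathbb E_t\sup_p\frac{\big(\phi_t(p)^\top(\theta-\bar\theta_t)\big)^2}{f(p)}\le2\sup_p\frac{J_t(p)}{f(p)}. \tag{10}$$

Let $\psi_p=\phi_t(p)/\sqrt{f(p)}$, and define the seminorm $|z|=\sup_p|\psi_p^\top z|$. The $\psi_p$ span a space of dimension at most $k$. So every square-integrable random vector $z$ satisfies
$$\mathbb E_t|z|^2\le k\sup_p\mathbb E_t(\psi_p^\top z)^2. \tag{11}$$
To see this, expand the variables $\psi_p^\top z$ in an $L^2$-orthonormal basis of their span and apply the Cauchy–Schwarz inequality.

Write the fictitious least-squares estimator as
$$V_{t-1}^{-1}\Big(Y'_0+\sum_{1\le u<t}Y'_u\phi_u\Big)=\theta+\xi .$$
The design does not depend on the fictitious noises, so $\xi\sim\mathcal N(0,\tau V_{t-1}^{-1})$ given $\mathcal H_t$. For $N$ centered Gaussian variables of variance at most 1, the maximal square has mean at most $4\ln(2N)$. Together with (11), this gives
$$\mathbb E_t|\xi|^2\le\tau w\sup_p\|\psi_p\|^2_{V_{t-1}^{-1}}.$$

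Since $\theta+\xi$ is a function of $(\mathcal H_t,Y'_{<t})$, we have $\theta-\bar\theta'_t=\mathbb E[\xi\mid\mathcal H_t,Y'_{<t}]-\xi$. By Jensen's inequality,
$$\mathbb E_t|\theta-\bar\theta_t|^2\le8\,\mathbb E_t|\xi|^2+2\,\mathbb E_t|\bar\theta'_t-\bar\theta_t|^2 .$$
Applying (11) to the last term proves (10).

*Step 4: The strategy.* Let $g(p)=|\tilde c_t-\phi_t(p)^\top\bar\theta_t|-2\delta$, which is at most $C$. We claim that some $p\in\mathcal P$ satisfies
$$\max\{g(p),0\}^2\le2\min\{\sigma^2,J_t(p)\}. \tag{12}$$

This is clear if $g\le0$ somewhere on $\mathcal P$. Otherwise, by convexity, $\tilde c_t-\phi_t(p)^\top\bar\theta_t$ has a constant sign on $\mathcal P$, say positive. Attainability then gives a point with $\phi_t(p)^\top(\theta-\bar\theta_t)\ge g(p)$. Both sides are affine in $p$, so this also holds at an extreme point. The left side of (10) with $f=g^2$ is therefore at least 1, and (12) follows by compactness of $\mathcal P$.

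The provider plays the point of the net nearest to such a $p$, which changes both sides of (12) by $O(\delta)$. Its expected regret at round $t$ is then
$$\lesssim\mathbb E\big(\phi_t^\top(\theta-\bar\theta_t)\big)^2+\mathbb E\min\{\sigma^2,J_t(p_t)\}+O(\delta).$$
We sum over $t$, apply (7) and (8), and let $\delta\to0$. ∎

## F. Proof of Corollary 1

For the lower bound, use Appendix A on the simplex with $\rho=1$, $C=1/2$ and $\beta$ of order $\sqrt K$. Check the Euclidean constraints instead of Assumption 1. They hold for large $T$ on the event $\mathcal E\cap\{\|\vartheta\|\le1/2\}$, which has probability $1-o(1)$. Each block satisfying (5) has ordinary regret at least $3\ell\gamma/8$. The total is $\gtrsim T\gamma\gtrsim\sqrt{\beta dT\ln T}$.

For the upper bound, add an intercept so that expected rewards lie in $[0,2]$. Steps 1–3 of Appendix E do not use attainability. They apply with the arms as actions and with the provider's coins included in $\mathcal H_t$.

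Let $z=\theta-\bar\theta_t$, let $g(j)=\mathbb E_t\max_i\phi_t(i)^\top\theta-\phi_t(j)^\top\bar\theta_t$, and let $\Delta=\min_jg(j)\ge0$. If $\Delta=0$, play a minimizer of $g$. Otherwise,
$$0=\mathbb E_t\max_j\big(\phi_t(j)^\top z-g(j)\big)\le\mathbb E_t\max_j\frac{(\phi_t(j)^\top z)^2}{2g(j)}-\frac\Delta2 .$$
By (10), some arm $j$ has $\Delta g(j)\le2J_t(j)$, and hence $\Delta g(j)\lesssim\min\{\sigma^2,J_t(j)\}$. Play $j$ with probability $\Delta/g(j)$, and a minimizer of $g$ otherwise.

The expected regret of the round is at most $2\,\mathbb E\Delta+O(\delta)$, and $\mathbb E\Delta^2\lesssim\mathbb E\min\{\sigma^2,J_t(p_t)\}$. The Cauchy–Schwarz inequality and (8) conclude the proof. ∎

## G. Proof of Theorem 3

Use the map $a$ of Appendix B with $m=s\lfloor(K-s)/(2s)\rfloor\ge K/6$. If $m<\varepsilon^{-2}$, Lemma 3 suffices, so assume otherwise. The map $a$ ignores the last $s$ tariffs. If $u(p)$ denotes their total share, then $\|a(p)\|\le\sqrt s\,(1-u(p))$.

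Call the game of Appendix A, with horizon $T$, the *inner* game. We build an *outer* game of horizon $T^2$, in which each inner round takes $T$ rounds. Other horizons are handled by padding with trivial rounds. Let $L=\ln T$. Constants in $O(\cdot)$ may depend on $d,K,C,\rho$.

*Step 1: The contexts.* Before the game, draw $\vartheta$ as in Appendix A, and draw $\tilde\vartheta_b\sim\mathcal N(\vartheta,L^6v_b^{-1}I)$ for each block. For each inner round of block $b$, list in a fixed order the contexts with expected consumptions
$$\frac C2+\rho\gamma\Big[a(p)^\top\big(M(\vartheta-\tilde\vartheta_b)+q\big)-L^9u(p)\Big].$$
Here the entries of $M/\sqrt{v_b}$ and of $q$ range over the multiples of $L^{-9}$ in $[-1,1]$ and in $[-L^5,L^5]$, respectively. The list has $L^{O(1)}\le T$ items, and we pad it with repetitions.

If $\sqrt{v_b}\|\vartheta-\tilde\vartheta_b\|>L^4$, use trivial rounds from block $b$ on. Otherwise $\|M(\vartheta-\tilde\vartheta_b)+q\|=O(L^5)$, and Assumption 1 holds for large $T$ whenever $\|\vartheta\|_\infty\le C$.

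*Step 2: The targets.* The outer environment runs the inner one. In a played block, one round of each list is *active*: the first whose $(M,q)$ is the rounding of $\big(M_b,\ M_b(\tilde\vartheta_b-\mu_b)\big)$. If this rounding is out of range, no further round is active.

In an active round, the target is $C/2+\rho\gamma/2$, and
$$M(\vartheta-\tilde\vartheta_b)+q=W_b+O(L^{-5}).$$
This target is attainable: the allocation with $a(p)=Z_b$ and $u(p)=0$ exceeds it, and the one with $u(p)=1$ falls short. The allocation $p$ played and the value $Y+\rho\gamma L^9u(p)$ are passed to the inner environment.

All other rounds of the lists are *idle*. Their target is $C/2-\rho\gamma L^9$, which is attained when $u(p)=1$. For large $T$, the regret of an idle round is at least $\rho^2\gamma^2L^{18}(1-u(p))^2/4$.

*Step 3: Simulation.* Given an outer strategy, we define an inner strategy that is told $\mu_b$ and $M_b$, as Appendix A allows. It draws its own $\tilde\vartheta_b\sim\mathcal N(\mu_b,L^6v_b^{-1}I)$ and runs the outer strategy on the resulting lists.

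* It answers an idle round with $C/2-\rho\gamma L^9u(p)$ plus fresh noise.
* It answers an active round by playing $p$ in the inner game and subtracting $\rho\gamma L^9u(p)$ from the observation.

Stop the true and the simulated outer games as soon as one of the following happens:

1. A condition defining $\mathcal E$ fails.
2. We have $\sqrt{v_b}\|\vartheta-\tilde\vartheta_b\|>L^4$.
3. The allocation just picked makes $\sum_{\text{idle}}\gamma^2L^{18}(1-u(p_t))^2$ exceed $L^2$.

Until then, the two games differ only in the means of some Gaussian variables. The squared standardized differences of these means sum to $O(BL^{-4})$ for the $\tilde\vartheta_b$, to $O(T\gamma^2L^{-10})$ for the active rounds, and to $O(L^{10}L^{-16})$ for the idle rounds. Both $B$ and $T\gamma^2$ are $O(L)$. By Pinsker's inequality, the stopped games are at total variation distance $o(1)$.

In the simulated game, the first two stopping conditions have probability $o(1)$. So by Appendix A, with probability $1-o(1)$, either the third condition stops the game, or the game never stops and $B/4$ blocks satisfy (5). The same then holds in the true game.

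In the first case, the regret is at least $\rho^2L^2/4$. In the second, the active rounds cost $\gtrsim\rho^2d\sqrt{Ks}\,L$, as in Step 4 of Appendix A. Since $\ln(T^2)=2L$, this concludes the proof. ∎
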